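\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Moment}{\textnormal{\textsc{Moment}}}
\newcommand{\Lift}{\textnormal{\textsc{Lift}}}
\newcommand{\Learn}{\textnormal{\textsc{Learn}}}

\title{Privately Learning Gaussians with One Linear Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
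We give a short proof of the theorem of Kamath, Li, Singhal, and Ullman that a multivariate Gaussian can be learned in total variation distance, in polynomial time and with concentrated differential privacy, from nearly the non-private number of samples. We recover all four terms of their bound. The proof analyzes a single private procedure, a form of the CoinPress covariance iteration, by means of a linear recurrence that holds for a fixed dataset. Appending a constant coordinate to each sample makes this procedure learn the mean and the covariance together, so no mean estimator is needed.
\end{abstract}

\section{Introduction}

Without privacy, a Gaussian in $\R^d$ is learned to total variation distance $\alpha$ by computing the first two moments of $O(d^2/\alpha^2)$ samples. To satisfy \emph{differential privacy}~\cite{DMNS06}, the usual recipe is to discard the samples outside some region and add noise proportional to the size of that region. When little is known about the parameters in advance, the region is large and the noise swamps the estimate.

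Kamath, Li, Singhal, and Ullman~\cite{KLSU19} showed that weak prior knowledge costs very few samples. Their proof combines a recursive preconditioner, a covariance estimator, and the univariate mean estimator of Karwa and Vadhan~\cite{KV18}. The simplest later treatment that we know, CoinPress~\cite{BDKU20}, uses one iterative estimator for the covariance and another for the mean. We show that a single iteration suffices, and that its convergence takes only a few lines to prove.

\subsection{Our Results}

We reprove the main theorem of~\cite{KLSU19}. It is stated for zero-concentrated differential privacy (zCDP), which we recall in Section~\ref{sec:prelim}.

\begin{thm}[Gaussian Estimation {\cite[Theorem 1.1]{KLSU19}}]\label{thm:main}
Let $\cN(\mu,\Sigma)$ be an unknown Gaussian on $\R^d$ with $\|\mu\|\le R$ and $\id\preceq\Sigma\preceq\kappa\id$. From
\[
\tilde O\left(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\eps}+\frac{d^{3/2}\log^{1/2}\kappa+d^{1/2}\log^{1/2}R}{\eps}\right)
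\]
samples, a polynomial time $\frac{\eps^2}{2}$-zCDP algorithm computes $\wh\mu,\wh\Sigma$ such that $\dtv(\cN(\mu,\Sigma),\cN(\wh\mu,\wh\Sigma))\le\alpha$ with probability at least $1-\beta$. The hidden factors are polylogarithmic in $d,\frac1\alpha,\frac1\beta,\frac1\eps,\log\kappa$, and $\log R$. For $\eps\le1$, the algorithm is also $(\eps\sqrt{\log(1/\delta)},\delta)$-differentially private for all $\delta\in(0,1)$.\footnote{Here, as in~\cite{KLSU19}, the last assertion comes from the generic conversion in Lemma~\ref{lem:dp}(3). That conversion applies for every $\eps$, but has an additive $\eps^2/2$ that matters when $\eps$ is large.}
\end{thm}

Privacy holds for every input, Gaussian or not. As in~\cite{KLSU19}, algorithms work with real numbers and exact Gaussian noise. We do not revisit that paper's lower bounds or its results on product distributions.

\subsection{Techniques}

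\textbf{A Linear Recurrence.}
Let $S=\frac1n\sum_i z_iz_i^\top$ be the second-moment matrix of a fixed dataset, and suppose that we know a matrix $M\succeq S$. If no point is an outlier relative to $S$, then none is an outlier relative to $M$. We can therefore release $S$ with Gaussian noise shaped like $M$, and for large enough $n$ the noise lies between $-\frac14M$ and $\frac14M$. Adding $\frac14M$ to the release gives a matrix $M'$ with
\[
S\preceq M'\preceq S+\tfrac12M .
\]
The left inequality lets us repeat the step. The right one says that the contribution of the initial guess halves each time. One last step with less noise gives a multiplicative approximation to $S$.

\medskip\noindent\textbf{The Mean Is a Second Moment.}
The second-moment matrix of $(X,1)\in\R^{d+1}$ encodes both the mean and the covariance of $X$. For Gaussian $X$, the chain rule for relative entropy turns a multiplicative approximation of this matrix into an approximation in total variation. This gives Theorem~\ref{thm:main}, except that $\log^{1/2}R$ is multiplied by $d^{3/2}$.

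\medskip\noindent\textbf{The Bound Improves Itself.}
That exception costs nothing when $d=1$. So we first run the same learner on each coordinate, which locates $\mu$ to within $\sqrt{d\kappa}$, and then run it once more on recentered data.

\subsection{Related Work}

\emph{The Closest Proofs.}
Iterative private preconditioning is due to~\cite{KLSU19}. Their step shrinks the top eigenspace of a noisy covariance matrix, and its analysis bounds the cross terms between that space and its complement. Biswas, Dong, Kamath, and Ullman~\cite{BDKU20} replaced this step by the CoinPress update $A\gets(Z+\nu\id)^{-1/2}A$, where $Z$ is the noisy covariance of the data rescaled by $A$ and $\nu$ bounds its error. The update in our Algorithm~\ref{alg:moment} is theirs, written in terms of $M=(A^\top A)^{-1}$, up to the choice of shift and the treatment of outliers.

What we contribute is a shorter route from that update to Theorem~\ref{thm:main}. First, CoinPress maintains a confidence ellipsoid for the population covariance, in coordinates that change every round, and sampling error enters each step. We compare the iterates with the empirical matrix in fixed coordinates. Progress is then a geometric series, and sampling error is handled once, outside the loop. Second, both earlier papers estimate the covariance only for mean zero, and the mean only once the covariance is roughly known. To learn a general Gaussian they need differences of pairs of samples, a whitening reduction, and a second private estimator with its own privacy and accuracy analysis. All three are absent here. In their place we append a coordinate and reuse the resulting learner to center the data.

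\medskip\noindent\emph{Other Ideas We Use.}
Gaussian perturbation of second moments is analyzed in~\cite{DTTZ14}. Guarantees for fixed datasets under outlier conditions similar to ours appear in~\cite{BHS23} and in~\cite{MS25}; the latter uses the eigenspace recursion of~\cite{KLSU19}. Encoding location and scatter in one larger matrix is classical~\cite{CO90,KT91,HS15}, and was recently used in the privacy analysis of a Gaussian sampler~\cite{ZYE26}. Coordinatewise location estimates are used in~\cite{KLSU19}, and as a centering step in~\cite{HLY21}.

\medskip\noindent\emph{Other Notions of Privacy.}
Under $(\eps,\delta)$-differential privacy the dependence on $\kappa$ and $R$ can be removed~\cite{KMSSU22,AL22,BHS23}. Under pure differential privacy there are efficient learners whose cost is linear in $\log\kappa$ and $\log R$~\cite{AKTVZ23,HKMN23}. Neither kind of guarantee directly gives the zCDP bound of Theorem~\ref{thm:main}.

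\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $A\preceq B$ when $B-A$ is positive semidefinite. Recall that $0\prec A\preceq B$ implies $B^{-1}\preceq A^{-1}$. Two datasets of the same size are \emph{neighbors} if they agree in all but at most one entry.

\begin{defn}[\cite{DMNS06,DR16,BS16}]
An algorithm is \emph{$\rho$-zCDP} if its output distributions $P,Q$ on any two neighbors have R\'enyi divergence $D_q(P\|Q)\le\rho q$ for all $q>1$. It is \emph{$(\eps,\delta)$-differentially private} if they satisfy $P(E)\le e^\eps Q(E)+\delta$ for all events $E$.
\end{defn}

The next three standard statements are the only results that we import.

\begin{lem}[Properties of zCDP~\cite{BS16}]\label{lem:dp}
\leavevmode
\begin{enumerate}
\item If a vector-valued $f$ changes by at most $\Delta$ in Euclidean norm between neighbors, then releasing $f+\cN(0,\tau^2\id)$ is $\frac{\Delta^2}{2\tau^2}$-zCDP.
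\item Post-processing preserves $\rho$-zCDP, and the parameters $\rho$ add under adaptive composition.
\item $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy for all $\delta\in(0,1)$.
\end{enumerate}
\end{lem}

\begin{fact}[Gaussian Matrices {\cite{DS01}, \cite[Corollary 5.35]{Ver12}}]\label{fact:sv}
Let $a\ge b$ and $s\ge0$. With probability at least $1-2e^{-s^2/2}$, all $b$ singular values of an $a\times b$ matrix of independent $\cN(0,1)$ entries are within $\sqrt b+s$ of $\sqrt a$.
\end{fact}

\begin{fact}[Relative Entropy]\label{fact:kl}
Relative entropy satisfies Pinsker's inequality $2\dtv(P,Q)^2\le\KL(P\|Q)$ and the chain rule $\KL(P_{X,g}\|Q_{X,g})=\KL(P_g\|Q_g)+\mathbb{E}_{g\sim P_g}\KL(P_{X|g}\|Q_{X|g})$. For Gaussians,
\begin{equation}\label{eq:kl}
2\,\KL\big(\cN(\mu,\Sigma)\,\|\,\cN(\wh\mu,\wh\Sigma)\big)=(\mu-\wh\mu)^\top\wh\Sigma^{-1}(\mu-\wh\mu)+\sum_j(\lambda_j-1-\log\lambda_j),
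\end{equation}
where the $\lambda_j$ are the eigenvalues of $\wh\Sigma^{-1}\Sigma$.
\end{fact}

\section{Private Second-Moment Estimation}\label{sec:moment}

In this section the dataset is fixed, and the only randomness is the noise added by Algorithm~\ref{alg:moment}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Private Second-Moment Estimator $\Moment_{\rho,\gamma,B,K}(z)$}\label{alg:moment}
\KwIn{Points $z_1,\dots,z_n\in\R^k$. Parameters $\rho,\gamma,B>0$ and $K\ge1$.}
\KwOut{A positive definite $k\times k$ matrix.}
\medskip
Let $T\gets\lceil2\log_2K\rceil+1$ and $M_0\gets K\id$\;
Let $\eta_t\gets\frac14$ for $t<T$, let $\eta_T\gets\frac\gamma6$, and let $\sigma^2\gets\frac{2B^2}{\rho n^2}\sum_{t=1}^T\eta_t^{-2}$\;
\For{$t=1,\dots,T$}{
Let $S_t\gets\frac1n\sum z_iz_i^\top$, summing over those $i$ with $z_i^\top M_{t-1}^{-1}z_i\le B$\;
Compute the Cholesky factorization $M_{t-1}=A_tA_t^\top$\;
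Draw a $k\times k$ matrix $G_t$ of independent $\cN(0,\sigma^2)$ entries\;
Let $M_t\gets S_t+\eta_tA_t\big(\id+\tfrac12(G_t+G_t^\top)\big)A_t^\top$\;
If $M_t$ is not positive definite, let $M_t\gets\id$\;
}
\Return $M_T$\;
\end{algorithm}

\begin{thm}\label{thm:moment}
$\Moment_{\rho,\gamma,B,K}$ is $\rho$-zCDP. Suppose that $S=\frac1n\sum_{i=1}^nz_iz_i^\top$ satisfies $K^{-1}\id\preceq S\preceq K\id$ and that $z_i^\top S^{-1}z_i\le B$ for all $i$. If $\beta\in(0,1)$ and
\[
n\ge\frac{21B\sqrt{k+\log(2T/\beta)}}{\sqrt\rho}\left(\sqrt T+\frac1\gamma\right),
\]
then $S\preceq M_T\preceq(1+\gamma)S$ with probability at least $1-\beta$.
\end{thm}

\begin{proof}
\emph{Privacy.} Fix $M_{t-1}$. Each point contributes to $f=A_t^{-1}S_tA_t^{-\top}$ either nothing or a matrix of Frobenius norm $\frac1n\|A_t^{-1}z_i\|^2=\frac1nz_i^\top M_{t-1}^{-1}z_i\le\frac Bn$. So $f$ changes by at most $2B/n$ between neighbors. Since $M_t$ is a function of $f+\eta_tG_t$, round $t$ is $\frac{2B^2}{n^2\sigma^2\eta_t^2}$-zCDP. These parameters sum to $\rho$.

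\emph{Accuracy.} By Fact~\ref{fact:sv} and a union bound, with probability at least $1-\beta$ every round has
\[
\|G_t\|\le\sigma\big(2\sqrt k+\sqrt{2\log(2T/\beta)}\big)\le\frac{6\sqrt2\,B}{n\sqrt\rho}\Big(\sqrt T+\frac1\gamma\Big)\sqrt{6\big(k+\log(2T/\beta)\big)}\le1 .
\]
On this event $0\preceq\id+\frac12(G_t+G_t^\top)\preceq2\id$. If $M_{t-1}\succeq S$, then $z_i^\top M_{t-1}^{-1}z_i\le z_i^\top S^{-1}z_i\le B$ for all $i$. Hence $S_t=S$ and
\begin{equation}\label{eq:rec}
S\preceq M_t\preceq S+2\eta_tM_{t-1};
\end{equation}
in particular, $M_t$ is not reset. As $M_0\succeq S$, induction gives~\eqref{eq:rec} for all $t$. For $t<T$ the upper bound reads $M_t-2S\preceq\frac12(M_{t-1}-2S)$, so
\[
M_{T-1}\preceq2S+2^{-(T-1)}K\id\preceq2S+K^{-1}\id\preceq3S .
\]
Now~\eqref{eq:rec} with $t=T$ gives $S\preceq M_T\preceq S+\frac\gamma3\cdot3S$.
\end{proof}

\section{Privately Learning Gaussians}\label{sec:gauss}

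Throughout this section $\alpha,\beta\in(0,\frac12]$, $\rho>0$, and $\kappa,R\ge2$. For $\mu\in\R^d$, $\Sigma\succ0$, and $c>0$, define
\[
\Lambda(\mu,\Sigma,c)=\begin{pmatrix}\Sigma+c\mu\mu^\top&c\mu\\c\mu^\top&c\end{pmatrix}=U_\mu\begin{pmatrix}\Sigma&0\\0&c\end{pmatrix}U_\mu^\top,
\qquad\text{where }U_\mu=\begin{pmatrix}\id&\mu\\0&1\end{pmatrix}.
\]
Every positive definite matrix of order $d+1$ has this form: its last column determines $c$ and $\mu$, and $\Sigma$ is the Schur complement of $c$. If $X\sim\cN(\mu,\Sigma)$, then the second-moment matrix of $(X,1)$ is $\Lambda(\mu,\Sigma,1)$, which we abbreviate to $\Lambda$.

\subsection{Two Properties of the Lifted Matrix}

Neither of the following lemmas involves privacy. The first says that it is enough to approximate $\Lambda$.

\begin{lem}\label{lem:tv}
If $M=\Lambda(\wh\mu,\wh\Sigma,c)$ satisfies $(1-\theta)\Lambda\preceq M\preceq(1+\theta)\Lambda$ with $0\le\theta\le\frac12$, then $\dtv(\cN(\mu,\Sigma),\cN(\wh\mu,\wh\Sigma))\le\theta\sqrt d$.
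\end{lem}

\begin{proof}
Under $\cN(0,M)$ the last coordinate $g$ has law $\cN(0,c)$, and given $g$ the others have law $\cN(g\wh\mu,\wh\Sigma)$. The same holds for $\cN(0,\Lambda)$ with $(\mu,\Sigma,1)$ in place of $(\wh\mu,\wh\Sigma,c)$. By the chain rule,
\[
\KL\big(\cN(0,\Lambda)\|\cN(0,M)\big)\ge\mathop{\mathbb{E}}_{g\sim\cN(0,1)}\KL\big(\cN(g\mu,\Sigma)\|\cN(g\wh\mu,\wh\Sigma)\big)=\KL\big(\cN(\mu,\Sigma)\|\cN(\wh\mu,\wh\Sigma)\big),
\]
where the equality follows from~\eqref{eq:kl} and $\mathbb{E}g^2=1$. The $d+1$ eigenvalues $\lambda$ of $M^{-1}\Lambda$ satisfy $|1-1/\lambda|\le\theta$, and hence $\lambda\le2$. Since $\log\lambda\ge1-1/\lambda$, we get $\lambda-1-\log\lambda\le\lambda(1-1/\lambda)^2\le2\theta^2$. By~\eqref{eq:kl}, the left side above is at most $(d+1)\theta^2\le2d\theta^2$. Pinsker's inequality finishes the proof.
\end{proof}

The second says that Gaussian samples approximate $\Lambda$ and contain no outliers. Put
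\begin{equation}\label{eq:r}
r=\sqrt d+1+\sqrt{2\log(12n/\beta)} .
\end{equation}

\begin{lem}\label{lem:sample}
Let $X_1,\dots,X_n\sim\cN(\mu,\Sigma)$ be independent, $z_i=(X_i,1)$, and $S=\frac1n\sum_iz_iz_i^\top$. If $0<\gamma\le\frac12$ and $n\ge16r^2/\gamma^2$, then with probability at least $1-\beta/2$,
\[
(1-\gamma)\Lambda\preceq S\preceq(1+\gamma)\Lambda\qquad\text{and}\qquad z_i^\top S^{-1}z_i\le4r^2\ \text{ for all }i .
\]
\end{lem}

\begin{proof}
Both conclusions are invariant under invertible linear maps of $\R^{d+1}$. Applying the map $\diag(\Sigma^{-1/2},1)\,U_{-\mu}$, we may assume that $\mu=0$ and $\Sigma=\id$, so that $\Lambda=\id$. Let $Y$ be the $n\times d$ matrix with rows $X_i^\top$, and let $\bar X=\frac1n\sum_iX_i$. Apply Fact~\ref{fact:sv} with $s=\sqrt{2\log(12n/\beta)}$ to $Y$, to $\sqrt n\,\bar X$, and to each $X_i$. The total failure probability is at most $(n+2)\frac{\beta}{6n}\le\frac\beta2$.

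Write $u=r/\sqrt n\le\gamma/4$. Outside the failure event, the singular values of $Y/\sqrt n$ lie in $[1-u,1+u]$, while $\|\bar X\|\le u$ and $\|X_i\|\le r$ for all $i$. Therefore
\[
\|S-\id\|\le\big\|\tfrac1nY^\top Y-\id\big\|+\|\bar X\|\le(2u+u^2)+u\le\gamma,
\]
and $z_i^\top S^{-1}z_i\le2\|z_i\|^2\le2(r^2+1)\le4r^2$.
\end{proof}

\subsection{Learning the Mean and Covariance Together}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Lifted Gaussian Estimator $\Lift_{\rho,\alpha,\beta,\kappa,R}(X)$}\label{alg:lift}
\KwIn{Samples $X_1,\dots,X_n\in\R^d$. Parameters $\rho,\alpha,\beta,\kappa,R$.}
\KwOut{A vector $\wh\mu$ and a positive definite matrix $\wh\Sigma$.}
\medskip
Let $\gamma\gets\alpha/(3\sqrt d)$, $K\gets2\kappa(1+R)^2$, and $B\gets4r^2$, with $r$ as in~\eqref{eq:r}\;
Let $M\gets\Moment_{\rho,\gamma,B,K}\big((X_1,1),\dots,(X_n,1)\big)$\;
\Return $(\wh\mu,\wh\Sigma)$, where $M=\Lambda(\wh\mu,\wh\Sigma,c)$\;
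\end{algorithm}

In the remaining statements, $L=\log\big(n\log(\kappa R)/\beta\big)$.

\begin{thm}\label{thm:lift}
$\Lift_{\rho,\alpha,\beta,\kappa,R}$ is $\rho$-zCDP. Suppose that its input consists of independent samples from $\cN(\mu,\Sigma)$, where $\|\mu\|\le R$ and $\id\preceq\Sigma\preceq\kappa\id$, and that
\begin{equation}\label{eq:weak}
n\ge C\left(\frac{d(d+L)}{\alpha^2}+\frac{L^{3/2}}{\sqrt\rho}\Big(\frac{d^2}{\alpha}+d^{3/2}\log^{1/2}(\kappa R)\Big)\right)
\end{equation}
for a sufficiently large absolute constant $C$. Then $\dtv(\cN(\mu,\Sigma),\cN(\wh\mu,\wh\Sigma))\le\alpha$ with probability at least $1-\beta$.
\end{thm}

\begin{proof}
The output is a function of $M$, so Theorem~\ref{thm:moment} gives privacy.

For accuracy, note that $T=O(\log(\kappa R))$, that $r^2$ and $d+1+\log(4T/\beta)$ are both $O(d+L)$, and that $d+L=O(dL)$. Thus~\eqref{eq:weak} supplies the sample sizes required by Lemma~\ref{lem:sample} and by Theorem~\ref{thm:moment}, the latter with $k=d+1$ and failure probability $\beta/2$.

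Both $U_\mu$ and its inverse $U_{-\mu}$ have norm at most $1+R$, so $(1+R)^{-2}\id\preceq\Lambda\preceq\kappa(1+R)^2\id$. On the event of Lemma~\ref{lem:sample} we therefore have $K^{-1}\id\preceq S\preceq K\id$, and Theorem~\ref{thm:moment} applies. With probability at least $1-\beta$ overall,
\[
(1-\gamma)\Lambda\preceq S\preceq M\preceq(1+\gamma)S\preceq(1+3\gamma)\Lambda .
\]
Now apply Lemma~\ref{lem:tv} with $\theta=3\gamma=\alpha/\sqrt d$.
\end{proof}

\subsection{Putting It All Together}

It remains to lower the coefficient of $\log^{1/2}R$ from $d^{3/2}$ to $d^{1/2}$. This uses nothing beyond Theorem~\ref{thm:lift}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Private Gaussian Estimator $\Learn_{\rho,\alpha,\beta,\kappa,R}(X)$}\label{alg:learn}
\KwIn{Samples $X_1,\dots,X_{2n}\in\R^d$. Parameters $\rho,\alpha,\beta,\kappa,R$.}
\KwOut{The mean and covariance of a Gaussian on $\R^d$.}
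\medskip
\For{$j=1,\dots,d$}{
Let $(m_j,v_j)\gets\Lift_{\frac{\rho}{2d},\frac14,\frac{\beta}{2d},\kappa,R}(X_{1,j},\dots,X_{n,j})$, run in dimension one\;
}
Let $m\gets(m_1,\dots,m_d)$\;
Let $(\wh\mu,\wh\Sigma)\gets\Lift_{\frac\rho2,\alpha,\frac\beta2,\kappa,d\kappa}(X_{n+1}-m,\dots,X_{2n}-m)$\;
\Return $(m+\wh\mu,\wh\Sigma)$\;
\end{algorithm}

\begin{thm}\label{thm:learn}
$\Learn_{\rho,\alpha,\beta,\kappa,R}$ has the privacy and accuracy guarantees of Theorem~\ref{thm:lift}, with~\eqref{eq:weak} replaced by
\begin{equation}\label{eq:strong}
n\ge C'\left(\frac{d(d+L)}{\alpha^2}+\frac{L^{3/2}}{\sqrt\rho}\Big(\frac{d^2}{\alpha}+d^{3/2}\log^{1/2}\kappa+d^{1/2}\log^{1/2}R\Big)\right)
\end{equation}
for a sufficiently large absolute constant $C'$.
\end{thm}

\begin{proof}
The privacy parameters of the $d+1$ calls sum to $\rho$, and their failure probabilities sum to $\beta$. Since $n\ge d$, the logarithmic factor belonging to each call is $O(L)$. For a one-dimensional call, \eqref{eq:weak} asks for $O\big(L+L^{3/2}\sqrt{d\log(\kappa R)/\rho}\big)$ samples. For the last call, its final summand becomes $d^{3/2}\log^{1/2}(d\kappa^2)\le d^2+2d^{3/2}\log^{1/2}\kappa$. So~\eqref{eq:strong} provides enough samples for every call.

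Coordinate $j$ has law $\cN(\mu_j,\Sigma_{jj})$ with $|\mu_j|\le R$ and $1\le\Sigma_{jj}\le\kappa$, so Theorem~\ref{thm:lift} applies to it. The half-line $(-\infty,m_j]$ has mass $\frac12$ under $\cN(m_j,v_j)$. If call $j$ succeeds, this half-line has mass in $[\frac14,\frac34]$ under $\cN(\mu_j,\Sigma_{jj})$, which puts $m_j$ within one standard deviation of $\mu_j$. If all $d$ calls succeed, then $\|\mu-m\|\le\sqrt{d\kappa}\le d\kappa$. Conditioned on such an $m$, the inputs to the last call are independent samples from $\cN(\mu-m,\Sigma)$, and Theorem~\ref{thm:lift} applies again. Translating by $m$ preserves total variation distance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assuming $\alpha,\beta\le\frac12$ and $\kappa,R\ge2$ does not change the asymptotic bound. Run $\Learn$ with $\rho=\eps^2/8$, so that it is in particular $\frac{\eps^2}2$-zCDP. Since $L$ is logarithmic in $n$, condition~\eqref{eq:strong} holds for an $n$ of the stated order. The algorithm makes $d+1$ calls to $\Moment$. Each has $O(\log(d\kappa R))$ rounds of $O(nd^2+d^3)$ operations, so the running time is polynomial.

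Finally, let $\eps\le1$. For $\delta\le\frac12$ we have $\rho+2\sqrt{\rho\log(1/\delta)}\le\eps\sqrt{\log(1/\delta)}$, and Lemma~\ref{lem:dp}(3) gives the last assertion. For $\delta>\frac12$, the outputs on neighbors have relative entropy at most $\rho$, and hence total variation distance at most $\sqrt{\rho/2}<\delta$.
\end{proof}

\end{document}
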